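# CONVEX TRAINING OF THE 3-NODE XOR NETWORK NEEDS NEARLY QUADRATICALLY MANY EXAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Blum and Rivest proved that a network with two threshold nodes and an XOR output is hard to train, and observed that a perceptron on all pairwise products of the $n$ inputs can replace it. Training becomes a linear program, but the number of examples needed to generalize rises from $O(n)$ to $O(n^2)$. We ask whether a better input encoding, or a well-chosen regularizer, can avoid this rise. It cannot. With any encoding of Boolean inputs, and any norm constraint expressible by a semidefinite program of size $2^{n^{o(1)}}$, a perceptron able to replace the network has capacity at least $n^{2-o(1)}$. For $k$ hidden nodes the bound is $n^{k-o(1)}$, which products of $k$ inputs match. Programs of unrestricted size achieve capacity $O(n)$. No complexity assumption is used.

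**Keywords:** Neural networks, sample complexity, input encoding, regularization, semidefinite programming, sign-rank.

## 1 INTRODUCTION

A network that is hard to train can sometimes be exchanged for a larger one that is easy. An early example is due to Blum and Rivest (1992), who credit Valiant and Warmuth with an independent discovery. Their network 3NX outputs the XOR of two linear threshold functions, and its training problem is NP-complete on ternary inputs. Every function it computes is the sign of a quadratic polynomial, so linear programming can fit the same data with a perceptron $P^2$ on $O(n^2)$ features. They point out the price: more weights call for more examples.

Does this price have to be paid? There are two reasons to think not. A better encoding might use far fewer features. Alternatively, one might keep the features and restrict the weights. The weight matrices that come from 3NX have rank at most two, and convex relaxations of rank often reduce the number of examples from $n^2$ to about $n$.

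This paper shows that neither idea, nor any combination of the two, improves the exponent.

### 1.1 Previous work

Tradeoffs between time and sample size are known under complexity assumptions. Decatur, Goldreich and Ron (2000) and Blanc, Koch, Strassle and Tan (2025) obtain them for specially constructed classes. Daniely, Linial and Shalev-Shwartz (2013) treat agnostic learning of halfspaces over sparse vectors.

Chandrasekaran and Jordan (2013) study such tradeoffs through convex relaxations. The max-norm relaxation of rank-one sign matrices needs only $O(n)$ examples (Srebro and Shraibman, 2005). For tensors of order three, sum-of-squares norms need about $n^{3/2}$ (Barak and Moitra, 2016). In both cases regularization reduces the sample size to the square root of the number of features.

Lower bounds against arbitrary encodings are lower bounds on *sign-rank*. Forster's (2002) theorem, applied to parities of $k$ inputs, shows that the XOR of $k$ threshold functions requires $\Omega(n^{k/2})$ features. For 3NX this is only linear. Bun and Juvekar (2026) prove a bound of $2^{\Omega(\sqrt n)}$ when the output node computes AND. These results count features, and do not rule out good generalization under a regularizer.

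Lower bounds against all small semidefinite programs were proved by Lee, Raghavendra and Steurer (2015), following the random-restriction argument of Chan, Lee, Raghavendra and Steurer (2013) for linear programs. Brown-Cohen and Raghavendra (2019) treat linear programs on random instances. Exponential semidefinite bounds have recently been obtained (Kothari and Lin, 2026; OpenAI, 2026; see also [23]). In this model, the numerical value that a program assigns to each true solution is prescribed. An input encoding only has to get the signs right.

### 1.2 Our results

For every fixed $k\ge2$, we determine the exponent of the least capacity with which a small convex program can stand in for the XOR of $k$ threshold functions. The exponent is $k$. The square-root saving found for matrices and tensors does not occur.

The proof has two new parts. One is a lower bound that holds against arbitrary encodings and arbitrary small semidefinite programs simultaneously (Theorem 2). The other is a gadget that lets a threshold node perform table lookups with about the square root of the obvious number of inputs (Lemma 5). The gadget raises the exponent from $k/2$ to $k$.

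## 2 THE NETWORKS AND TRAINING METHODS CONSIDERED

Let $\mathcal N_k$ be the network with $n$ Boolean inputs, $k$ linear threshold hidden nodes with values $\pm1$, and an output node that multiplies these values. Negating a hidden node negates the output, so $\mathcal N_2$ computes the same functions as 3NX. Let $P^k$ be the perceptron on all monomials of degree at most $k$. Logarithms are to base 2.

A regularized perceptron chooses an encoding $\phi$ and allows weight vectors $u$ with $\|u\|\le B$, for some norm or seminorm. Training means finding an allowed $u$ with $y\langle u,\phi(x)\rangle\ge1$ on each example $(x,y)$. On a finite set $X$ of inputs, all that matters is the set of available score vectors $(\langle u,\phi(x)\rangle)_{x\in X}$.

**Definition 1** *A vector $w\in\mathbb R^X$* fits *a labeling $y\in\{\pm1\}^Y$ of a set $Y\subseteq X$* with margin $\gamma$ *if $y_xw_x\ge\gamma$ for all $x\in Y$. A* surrogate *for $\mathcal N_k$ on $X$ is a convex set $K=-K\subseteq\mathbb R^X$ such that every labeling of $X$ computed by $\mathcal N_k$ is fit with margin 1 by a member of $K$.*

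**Definition 2** *The* capacity $\operatorname{cap}_\gamma(K)$ *is the largest size of a set $Y\subseteq X$ all of whose labelings are fit with margin $\gamma$ by members of $K$.*

**Definition 3** *The set $K$ has* size *at most $S$ if $K=\{\Phi(z):\mathcal A(z)\succeq0\}$, where $\Phi$ and $\mathcal A$ are affine maps and the values of $\mathcal A$ are symmetric $S\times S$ matrices.*

Neither the dimension of $z$ nor the coefficients are restricted, and the program may depend on $X$ in any way. A perceptron with unrestricted weights gives a linear subspace, which has size 1. A kernel method gives an ellipsoid, of size at most $|X|+1$. A linear program with $S$ inequalities has size at most $S$. The trace norm, the max-norm, and sum-of-squares norms of fixed degree have polynomial size on the weights of $P^k$.

## 3 SMALL CONVEX PROGRAMS HAVE LARGE CAPACITY

Our main result is the following.

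**Theorem 1** *For every $k\ge2$ and $\epsilon>0$ there is a $\delta>0$ such that, for all large $n$, some set $X\subseteq\{0,1\}^n$ of at most $n^k$ inputs has this property: every surrogate $K$ for $\mathcal N_k$ on $X$ of size at most $2^{n^\delta}$ satisfies*
$$\operatorname{cap}_\gamma(K)\ge n^{k-\epsilon},\qquad\text{where }\gamma=1-2^{-n^\delta}.$$

Here is the idea. The weights of the network will store $kL$ tables, each with $R$ entries of $\log R$ bits. An input names one entry from each table and asks for a parity of the bits found there. Each hidden node handles $L$ of the tables. A labeled sample is then a system of linear equations modulo 2. We show that, with somewhat fewer than $R^{kL}$ equations, a small convex program cannot tell consistent right-hand sides from arbitrary ones.

The obvious way for a node to perform $L$ lookups uses an input for each possible list of addresses and contents. This takes $n\approx R^{2L}$, and gives only $n^{k/2}$ equations. Our gadget uses an input for each list of *sums* of addresses and contents, so that $n=R^{L+O(1)}$.

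We first prove the lower bound for systems of parities, and then add the gadget.

### 3.1 Systems of parities

Let $R\ge2$ be a power of two, $F=\mathbb F_2^{\log R}$, and $\Omega=F^M$. The $M$ coordinates are called *blocks*. Unless otherwise indicated, $\mathbb E$ averages over uniform $\sigma\in\Omega$.

For $v\in\Omega$, let $|v|$ be the number of nonzero blocks, and put $\chi_v(\sigma)=(-1)^{\langle v,\sigma\rangle}$. A scalar or matrix function has *degree* at most $d$ if it is a linear combination of the $\chi_v$ with $|v|\le d$.

Given $v_1,\dots,v_m\in\Omega$, write $\chi_e=\chi_{v_e}$ and $v_A=\sum_{e\in A}v_e$. These vectors form an *$(\ell,t)$-system* if every $|v_e|\le\ell$ and
$$|v_A|\ge|A|\qquad\text{whenever }|A|\le t.$$
In particular, any $t$ of the $\chi_e$ are then independent uniform signs.

When $M=\ell R$, we split the blocks into $\ell$ layers of $R$ blocks. A vector is *layered* if it has at most one nonzero block in each layer. The next lemma is a standard expansion estimate. See Kocurek and Manohar (2025) for related bounds over large fields.

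**Lemma 1** *If $t\le R$ and $m\le4^{-\ell-1}(R/t)^{\ell-1}$, there is an $(\ell,t)$-system of $m$ layered vectors.*

**Proof:** For each vector and each layer, independently choose a uniform position and a uniform value in $F$. Put $\theta=t/R$. Fix a set $A$ of size $j$, where $1\le j\le t$, and fix a layer. Let $g$ be the number of distinct positions that $A$ uses in this layer, and $z$ the number of nonzero blocks of $v_A$ there.

Each position repeats an earlier one with conditional probability at most $\theta$, so $\theta^{-(j-g)}$ has mean at most $2^j$. Given the positions, the $g$ block sums vanish independently, each with probability $1/R\le\theta$. So $\theta^{-(g-z)}$ has conditional mean at most $2^j$.

Multiplying over layers, $\theta^{-(\ell j-|v_A|)}$ has mean at most $4^{\ell j}$. Hence $\Pr[|v_A|<j]\le(4^\ell\theta^{\ell-1})^j$. The sum over all $A$ is at most $\sum_{j\ge1}4^{-j}<1$. ■

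For such a system, every right-hand side looks satisfiable to low-degree tests. The construction is that of Grigoriev (2001) and Schoenebeck (2008).

**Lemma 2** *Let $(v_e)_{e\in T}$ be an $(\ell,t)$-system with $t\ge4d+2\ell$. For each $y\in\{\pm1\}^T$ there is a linear combination $\mu_y$ of the $\chi_{v_A}$, $A\subseteq T$, such that:*

1. *$\mathbb E[\mu_yf^2]\ge0$ if $f$ has degree at most $d$.*
2. *$\mathbb E[\mu_y(y_e\chi_e-1)f]=0$ if $e\in T$ and $f$ has degree at most $2d$.*
3. *For any $f$ and uniformly random $y$, the number $\mathbb E[\mu_yf]$ has mean $\mathbb Ef$ and second moment at most $\mathbb Ef^2$.*

**Proof:** Put $D=2d+\ell$ and $\mathcal D=\{A\subseteq T:|A|\le D,\ |v_A|\le D\}$. If $A,B\in\mathcal D$, then $|A\triangle B|\le t$, so $|A\triangle B|\le|v_A+v_B|$. Thus the $v_A$ with $A\in\mathcal D$ are distinct, and
$$A,B\in\mathcal D\ \text{ and }\ |v_A+v_B|\le D\quad\Longrightarrow\quad A\triangle B\in\mathcal D.\tag{1}$$
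Let $y_A=\prod_{e\in A}y_e$ and $\mu_y=\sum_{A\in\mathcal D}y_A\chi_{v_A}$. Then $\mathbb E[\mu_y\chi_v]$ equals $y_A$ if $v=v_A$ with $A\in\mathcal D$, and is zero otherwise.

Part 3 follows from Parseval's identity. For part 2, take $f=\chi_v$ with $|v|\le2d$. By (1), $v=v_A$ with $A\in\mathcal D$ exactly when $v+v_e=v_{A\triangle\{e\}}$ with $A\triangle\{e\}\in\mathcal D$, so the two terms cancel.

For part 1, call vectors $v,v'$ of weight at most $d$ equivalent if $v+v'=v_A$ for some $A\in\mathcal D$. By (1) this is an equivalence relation. Fix a representative $v^\circ$ of each class, and for $v$ in that class write $v+v^\circ=v_{A(v)}$ with $A(v)\in\mathcal D$. If $f=\sum_v\hat f(v)\chi_v$, then
$$\mathbb E[\mu_yf^2]=\sum_{\text{classes}}\Big(\sum_{v\text{ in the class}}y_{A(v)}\hat f(v)\Big)^2\ge0.\qquad■$$

### 3.2 Two facts about matrix functions

Scores may differ by any number of orders of magnitude. We control them with a matrix version of Forster's (2002) rescaling, proved in Appendix A.

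**Lemma 3** *Let $Q$ map $\Omega$ to nonzero positive semidefinite $s\times s$ matrices. There is a function $c\ge0$ with $\mathbb Ec=1$ and $c(\sigma)Q(\sigma)\preceq s\,\mathbb E[cQ]$ for all $\sigma$.*

For a set $I$ of blocks, let $G_I$ denote the function obtained from $G$ by averaging over the blocks outside $I$.

**Lemma 4** *There is an absolute constant $C_1\ge1$ with the following property. Let $G$ map $\Omega$ to $s\times s$ matrices with $0\preceq G\preceq s\,\mathrm{Id}$, and let $d\ge1$. Put each block in $I$ independently with probability $\rho=1/(C_1\log(2MR))$. Then for each $I$ there is a matrix function $V_I$ of degree at most $d$ such that*
$$\mathbb E_I\,\mathbb E\,\|G_I-V_I^\top V_I\|_F^2\le8s^42^{-d}.$$

Approximation by low-degree squares originates with Lee, Raghavendra and Steurer (2015). Kothari and Lin (2026) factor a noise-smoothed matrix function and control the high Fourier degrees of the factor. Lemma 4 is a form of the same principle. We need large alphabets, and we need restriction in place of noise, since noise would shrink the margin. Appendix B gives a proof.

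### 3.3 The lower bound for parities

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $v_1,\dots,v_m$ be an $(\ell,t)$-system. Let $K=-K\subseteq\mathbb R^m$ be convex and of size at most $S$. Suppose that for every $\sigma$, some member of $K$ fits $(\chi_e(\sigma))_{e\le m}$ with margin 1. If $s\ge S+m+1$ is an integer and $t\ge C(\ell+\log s)$, then*
$$\operatorname{cap}_{1-1/s}(K)\ \ge\ \frac{\rho^\ell m}{64\lceil\log s\rceil}-2\ln(8s),$$
*where $\rho$ is as in Lemma 4.*

**Proof:** We may assume $\rho^\ell m\ge1$, since otherwise the bound is negative. Set
$$\kappa=\lceil\log s\rceil,\qquad d=13\kappa+16,\qquad\eta=\frac1{16s^3},$$
and take $C$ large enough that $t\ge4d+2\ell$.

For each $\sigma$, choose $z_\sigma$ with $\mathcal A(z_\sigma)\succeq0$ such that $w(\sigma)=\Phi(z_\sigma)$ satisfies
$$g_e(\sigma):=\chi_e(\sigma)w_e(\sigma)\ge1\qquad\text{for all }e.$$
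A function $\nu:\Omega\to\mathbb R$ yields further members of $K$ in two ways.

(a) If $\mathbb E\nu>0$ and $\mathbb E[\nu\,\mathcal A(z_\sigma)]\succeq0$, then $\mathbb E[\nu w]\in(\mathbb E\nu)K$. This holds because $\Phi$ and $\mathcal A$ are affine.

(b) If $\mathbb E|\nu|\le B$, then $\mathbb E[\nu w]\in BK$. This holds because $K$ is convex and symmetric.

*Step 1: rescaling.* Let $Q(\sigma)$ be block diagonal with blocks
$$\mathcal A(z_\sigma),\quad 1,\quad g_1(\sigma)-1,\quad\dots,\quad g_m(\sigma)-1,$$
padded with zeros to order $s$. Take $c$ from Lemma 3, and put $\bar Q=\mathbb E[cQ]$ and $\bar g_e=\mathbb E[cg_e]$. The diagonal entries of $cQ\preceq s\bar Q$ give
$$c\le s,\qquad cg_e\le s\bar g_e.\tag{2}$$
Let $G=\bar Q^{-1/2}(cQ)\bar Q^{-1/2}$, with inverses taken on the range of $\bar Q$. Then $0\preceq G\preceq s\,\mathrm{Id}$ and $cQ=\bar Q^{1/2}G\bar Q^{1/2}$.

*Step 2: restriction.* Choose $I$ as in Lemma 4, and let $T$ consist of the $e$ for which $v_e$ is supported in $I$. The size of $T$ is at most $m$ and has mean at least $\rho^\ell m$. So $|T|\ge\rho^\ell m/2$ with probability at least $\rho^\ell/2\ge1/(2s)$.

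The error in Lemma 4 exceeds $4s$ times its stated bound with probability at most $1/(4s)$. We can therefore fix $I$ such that, writing $\Delta=G_I-V_I^\top V_I$,
$$|T|\ge\frac{\rho^\ell m}2,\qquad\mathbb E\|\Delta\|_F^2\le32s^52^{-d}\le\frac{\eta^2}{8s^2}.$$

Take the functions $\mu_y$ of Lemma 2 for this $T$. Call $y\in\{\pm1\}^T$ *good* if
$$\mathbb E[\mu_yc]\ge\tfrac12,\qquad\|\mathbb E[\mu_y\Delta]\|_F\le\eta,\qquad\|\mathbb E[\mu_y\chi_e\Delta]\|_F\le\eta\ \text{ for all }e\in T.$$
By Lemma 2(3) and (2), $\mathbb E[\mu_yc]$ has mean 1 and second moment at most $s$. By the Paley–Zygmund inequality, the first condition holds with probability at least $1/(4s)$. Applying Lemma 2(3) entrywise, each of the at most $s$ other conditions fails with probability at most $1/(8s^2)$. So at least a $1/(8s)$ fraction of all $y$ are good.

*Step 3: an approximate fit.* Fix a good $y$. The functions $\mu_y$ and $\chi_e$, $e\in T$, depend only on the blocks in $I$. We may thus replace $G$ by $V_I^\top V_I+\Delta$ when averaging against them. Parts 1 and 2 of Lemma 2 give
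$$\mathbb E[\mu_yG]\succeq-\eta\,\mathrm{Id},\qquad\mathbb E[\mu_y(y_e\chi_e-1)G]\succeq-2\eta\,\mathrm{Id}.\tag{3}$$

Put $\nu=(\mu_y+\eta)c$ and $Z=\mathbb E\nu\ge1/2$. Conjugating the first inequality by $\bar Q^{1/2}$ shows that $\mathbb E[\nu Q]\succeq0$. Hence $\mathbb E[\nu g_e]\ge Z$, and by (a),
$$w^0:=\mathbb E[\nu w]\in ZK.$$

Conjugate the second inequality of (3) in the same way, and add the diagonal entries belonging to $1$ and to $g_e-1$. This gives $\mathbb E[\mu_y(y_e\chi_e-1)cg_e]\ge-2\eta\bar g_e$. Also $\mathbb E[\eta(y_e\chi_e-1)cg_e]\ge-2\eta\bar g_e$. Therefore, for $e\in T$,
$$y_ew^0_e=\mathbb E[\nu g_e]+\mathbb E[\nu(y_e\chi_e-1)g_e]\ge Z-4\eta\bar g_e.\tag{4}$$

*Step 4: repair.* Since $\bar g_e$ may be arbitrarily large, the error in (4) must be canceled. We do this on a large subset $T'$ that does not depend on $y$. The argument is an elementary case of restricted invertibility (cf. Bourgain and Tzafriri, 1987).

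For $\alpha\in\mathbb R^T$ let $P_\alpha=\sum_{e\in T}\alpha_e\chi_e$. For $e\in T$ define $u_e\in\mathbb R^T$ by
$$\langle u_e,\alpha\rangle=\mathbb E[cw_eP_\alpha]/\bar g_e.$$
Its $e$th coordinate is 1. If $\|\alpha\|_2=1$, then $2\kappa$-wise independence and Khintchine's inequality give $\mathbb EP_\alpha^{2\kappa}\le(2\kappa-1)!!\le\kappa^\kappa$. By (2), $cg_e/\bar g_e$ is a probability density bounded by $s$, so
$$|\langle u_e,\alpha\rangle|\le\mathbb E\big[(cg_e/\bar g_e)|P_\alpha|\big]\le(s\,\mathbb EP_\alpha^{2\kappa})^{1/(2\kappa)}\le\sqrt{2\kappa}.$$
Thus $\|u_e\|_2^2\le2\kappa$.

Choose $T'\subseteq T$ to maximize the $|T'|$-dimensional volume spanned by the vectors $2u_e$, $e\in T'$, where the empty set has volume 1. Let $\Pi$ be the orthogonal projection onto their span.

Adding a vector cannot increase the volume, so $\|u_e-\Pi u_e\|_2\le1/2$ for every $e\in T$. By Cauchy–Schwarz,
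$$\frac{|T|}2\le\sum_{e\in T}(\Pi u_e)_e\le\sqrt{2\kappa|T|}\,\|\Pi\|_F=\sqrt{2\kappa|T||T'|}.$$
Hence $|T'|\ge|T|/(8\kappa)$.

Removing a vector cannot increase the volume either. So each $u_e$, $e\in T'$, is at distance at least $1/2$ from the span of the others, and the dual basis vectors have length at most 2. Consequently there is an $\alpha$ with $\langle u_e,\alpha\rangle=y_e$ for all $e\in T'$ and $\|\alpha\|_1\le2m^{3/2}\le2s^2$.

By (b), the vector $w^1=\mathbb E[cP_\alpha w]$ lies in $2s^2K$. It satisfies $y_ew^1_e=\bar g_e$ on $T'$. By (4), the vector
$$\frac{w^0+4\eta w^1}{Z+1/(2s)}\in K$$
fits $y$ on $T'$ with margin $Z/(Z+1/(2s))\ge1-1/s$.

*Step 5: shattering.* The good $y$ restrict to at least $2^{|T'|}/(8s)$ labelings of $T'$. By the Sauer–Shelah lemma and Hoeffding's inequality, a family that shatters no set larger than $|T'|/4$ has at most $2^{|T'|}e^{-|T'|/8}$ members. So either these labelings shatter a set larger than $|T'|/4$, or $|T'|\le8\ln(8s)$. In both cases the capacity is at least $|T'|/4-2\ln(8s)$. Since $|T'|\ge\rho^\ell m/(16\kappa)$, the theorem follows. ■

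### 3.4 The gadget

It remains to make the network compute these parities with few inputs. The starting point is the identity
$$\|j-2p\|^2+\|j-2q\|^2=2\|j-(p+q)\|^2+2\|p-q\|^2.\tag{5}$$
If the input supplies the first term and the weights supply the second, then minimizing over $j$ selects $j=p+q$. From this one index, the input side can recover $q$ and the weight side can recover $p$. An address can therefore travel in one direction while the previous table entry travels in the other.

Let $\Sigma=\{0,\dots,r-1\}^L$. A *query* consists of addresses $a_1,\dots,a_L\in\Sigma$ and a function $f:\Sigma^L\to\{\pm1\}$.

**Lemma 5** *Let $N=2\big(4Lr^2(2r)^L\big)^{L+1}$. Queries can be encoded in $\{0,1\}^N$ so that, for any tables $\tau_1,\dots,\tau_L:\Sigma\to\Sigma$, a single linear threshold function returns $f(\tau_1(a_1),\dots,\tau_L(a_L))$ on every query.*

**Proof:** Extend each $\tau_i$ by the zero vector outside $\Sigma$, and extend $f$ by 1 outside $\Sigma^L$. Provide one input for each triple $(j,\alpha,\xi)$, where

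- $j=(j_0,\dots,j_L)$, with each $j_i\in\{0,\dots,2r-2\}^L$;
- $\alpha\in\{0,\dots,4Lr^2-1\}^{L+1}$;
- $\xi\in\{\pm1\}$.

There are at most $N$ triples.

*The encoding.* Given a query, set $p_i=a_{i+1}$ for $0\le i<L$, and $p_L=0$. For every $j$, turn on the single input $(j,\alpha(j),\xi(j))$, where
$$\alpha(j)=\big(\|j_i-2p_i\|^2\big)_{i=0}^L,\qquad\xi(j)=f(j_1-p_1,\dots,j_L-p_L).$$

*The weights.* Given the tables, define
$$q_0(j)=0,\qquad q_i(j)=\tau_i\big(j_{i-1}-q_{i-1}(j)\big),\qquad\beta(j)=\big(\|j_i-2q_i(j)\|^2\big)_{i=0}^L.$$
Note that $q_i(j)$ depends only on $j_0,\dots,j_{i-1}$. List all triples in increasing lexicographic order of $\alpha+\beta(j)$, breaking ties arbitrarily. Give the $h$th triple the weight $\xi2^{-h}$, and use threshold zero. The node then outputs the sign $\xi$ of the first active triple.

*Correctness.* Let $j^*_0=p_0$ and $j^*_i=p_i+\tau_i(a_i)$ for $i\ge1$. Induction gives $q_i(j^*)=\tau_i(a_i)$ for $i\ge1$, so $j_i^*=p_i+q_i(j^*)$ for all $i$.

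Suppose that $j$ first differs from $j^*$ at position $i$. Then $q_h(j)=q_h(j^*)$ for $h\le i$. So $\alpha(j)+\beta(j)$ agrees with $\alpha(j^*)+\beta(j^*)$ before position $i$. By (5), it is larger at position $i$, by $2\|j_i-j_i^*\|^2$. The first active triple is therefore the one for $j^*$, and its sign is $f(\tau_1(a_1),\dots,\tau_L(a_L))$. ■

**Proof of Theorem 1:** Assume $\epsilon<1$. Choose a constant $L$ so large that
$$\omega:=\frac{L(kL-1)}{(L+1)(L+2)}>k-\frac\epsilon2.$$
Put $\ell=kL$ and $\delta=\epsilon/(4\ell)$. Let $r$ be the largest power of two with $kN\le n$, and let $R=r^L$. Since $N=\Theta(r^{(L+1)(L+2)})$, we have $R^{\ell-1}=\Theta(n^\omega)$.

Set $s=2\lceil2^{n^\delta}\rceil$ and $t=\lceil C(\ell+\log s)\rceil=\Theta(n^\delta)$. For large $n$ we have $t\le R$. Lemma 1 provides a layered $(\ell,t)$-system with
$$m=\Theta\big(n^{\omega-\delta(\ell-1)}\big)\le n^k.$$

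Identify $\Sigma$ with $F$, and also with the set of positions in a layer, by arbitrary bijections. Each $\sigma\in\Omega$ then becomes a list of $\ell$ tables $\Sigma\to\Sigma$. Divide the layers into $k$ groups of $L$. As $v_e$ is layered, $\chi_e(\sigma)$ is the product of the answers to $k$ queries, one for each group. Let $x_e$ be the concatenation of their encodings, padded with zeros to length $n$.

By Lemma 5, for every $\sigma$ there are weights for $\mathcal N_k$ that give output $\chi_e(\sigma)$ on each $x_e$. The $x_e$ are distinct because the $\chi_e$ are. Let $X=\{x_1,\dots,x_m\}$.

For large $n$, a surrogate on $X$ of size at most $2^{n^\delta}$ meets the hypotheses of Theorem 2, with $\rho=\Theta(1/\log n)$. Its capacity at margin $1-1/s\ge\gamma$ is therefore
$$\Omega\big(n^{\omega-\delta\ell}/\log^\ell n\big)-O(n^\delta).$$
Since $\omega-\delta\ell>k-3\epsilon/4$, this exceeds $n^{k-\epsilon}$ for large $n$. ■

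## 4 CONSEQUENCES FOR TRAINING

Take $K$ and $\gamma$ as in Theorem 1. The set $K/\gamma$ corresponds to enlarging the allowed norm by the negligible factor $1/\gamma$.

**Corollary 1** *There is a distribution on $X$ with the following property. For every target network and every sample of at most $n^{k-\epsilon}/2$ examples, some member of $K/\gamma$ fits the sample with margin 1 and has error at least $1/2$.*

**Proof:** Use the uniform distribution on the shattered set. Fit the true labels on the sample, and the opposite labels on the rest of that set. ■

**Corollary 2** *For fixed $k$, under any input encoding, a perceptron that can compute every function of $\mathcal N_k$ has at least $n^{k-o(1)}$ weights.*

**Proof:** Its score vectors on $X$ form a subspace. Scaling the weights gives margin 1, so this subspace is a surrogate of size 1. A subspace meeting every open orthant of $\mathbb R^Y$ has dimension at least $|Y|$. ■

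The proof uses less than Theorem 1 assumes. The hidden nodes in Lemma 5 are decision lists (Rivest, 1987), and they read disjoint sets of inputs, so $K$ need only fit networks of this kind. Also, symmetry of $K$ is used only in Step 4. It can be dropped if the scores are at most $2^{n^\delta}$ in absolute value: then $\bar g_e\le s$, and (4) already shows that $w^0/Z$ fits $y$ on all of $T$ with margin $1-1/s$.

## 5 MATCHING UPPER BOUNDS

The exponent in Theorem 1 is best possible, and the restriction on size is essential.

**Theorem 3** *Fix $k$. On every $X\subseteq\{0,1\}^n$ with $|X|\le n^k$, the network $\mathcal N_k$ has:*

1. *a surrogate of size 1 with capacity $O(n^k)$ at every positive margin;*
2. *a surrogate of size $2^{O(n\log n)}$ with $\operatorname{cap}_{1/2}=O(n)$.*

**Proof:** The first is the perceptron $P^k$ of Blum and Rivest. After a small shift of the thresholds, the product of the $k$ affine forms is nonzero on every input and has the sign of the output.

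For the second, take the convex hull of the labelings of $X$ computed by $\mathcal N_k$. On $m\ge n+1$ points there are at most $(em/(n+1))^{k(n+1)}$ such labelings, which gives the size bound.

Suppose the hull fits all labelings of an $m$-point set with margin $1/2$. Then each labeling $y$ has $\sum_xy_xh(x)\ge m/2$ for some network function $h$. By Hoeffding's inequality, one $h$ serves at most an $e^{-m/8}$ fraction of the $y$. So $m\le n$ or $m/8\le k(n+1)\ln(em/(n+1))$, and in either case $m=O(n)$. ■

With $P^k$, any consistent weights generalize from $O(n^k)$ examples, at fixed accuracy and confidence (Blumer, Ehrenfeucht, Haussler and Warmuth, 1989). So the exponent in Corollary 1 is also best possible.

## 6 CONCLUSIONS

The tradeoff noticed by Blum and Rivest is inherent in training by small linear or semidefinite programs with a norm constraint. Linear capacity suffices to contain 3NX, but no such program of polynomial size achieves it. Their plain quadratic encoding, with no regularization, is optimal up to a factor $n^{o(1)}$.

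The result has two limits. It concerns guarantees that hold for every solution of the training problem, and does not exclude a special rule for choosing among solutions. It also does not cover all polynomial-time algorithms. Indeed, the particular labelings in our proof can be learned by Gaussian elimination modulo 2.

It remains open whether some polynomial-time algorithm learns all of 3NX from $n^{2-\epsilon}$ examples. Lemma 5 allows an arbitrary function $f$ in each query, and random choices of $f$ give candidate hard instances for that question.

## APPENDIX A

**Proof of Lemma 3:** Fix $\varepsilon>0$. Consider the nonempty compact convex set of symmetric matrices $P$ with $\operatorname{tr}P=1$ and $P\succeq\frac{\varepsilon}{1+\varepsilon s}\mathrm{Id}$. Define
$$c_P(\sigma)=\frac1{\operatorname{tr}(Q(\sigma)P^{-1})},\qquad\Psi(P)=\mathbb E[c_PQ]+\varepsilon\,\mathrm{Id}.$$
Since $P\preceq\mathrm{Id}$, we have $c_P\le1/\operatorname{tr}Q$, and so $\operatorname{tr}\Psi(P)\le1+\varepsilon s$. Thus $P\mapsto\Psi(P)/\operatorname{tr}\Psi(P)$ maps the set continuously into itself. Brouwer's theorem gives a $P$ and a $\theta>0$ with $\Psi(P)=\theta P$.

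Now $\theta s=\operatorname{tr}(\Psi(P)P^{-1})\ge1$. Also $P^{-1/2}(c_PQ)P^{-1/2}$ is positive semidefinite with trace 1. Hence
$$c_PQ\preceq P\preceq s\big(\mathbb E[c_PQ]+\varepsilon\,\mathrm{Id}\big).$$
Let $\varepsilon\to0$ along a sequence on which $P$ and the bounded functions $c_P$ converge. The limit $c$ satisfies $cQ\preceq s\,\mathbb E[cQ]$. It is not identically zero, because $\operatorname{tr}P=1$. Divide it by its mean. ■

## APPENDIX B

We use the following theorem of Bourgain (1980); see also O'Donnell (2014, Chapter 10). There is an absolute constant $C_0\ge1$ such that, on any finite product probability space, the part of $f$ of degree at most $d$ satisfies
$$\|f^{\le d}\|_6\le C_0^d\|f\|_6.\tag{6}$$
The same holds for matrix functions under the Frobenius norm. To see this, apply (6) to the inner product with a standard Gaussian matrix and average the sixth powers.

We also need a trace inequality, obtained by Klein's standard argument.

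**Claim:** For $1<q\le2$ and positive semidefinite $A,B$,
$$\operatorname{tr}A^q-\operatorname{tr}B^q-q\operatorname{tr}\big(B^{q-1}(A-B)\big)\ \ge\ (q-1)\operatorname{tr}\big(B^{q-1}(\sqrt A-\sqrt B)^2\big)\ \ge\ 0.\tag{7}$$

**Proof of claim:** For $x>0$ we have $x^q\ge x+(q-1)x\ln x$ and $x\ln x\ge2x-2\sqrt x$. Together these give
$$x^q-1-q(x-1)\ge(q-1)(\sqrt x-1)^2.$$
By homogeneity and continuity, (7) holds for nonnegative scalars. Apply this to each eigenvalue of $A$ paired with each eigenvalue of $B$. Multiply by the squared inner product of the corresponding unit eigenvectors, and sum. ■

**Proof of Lemma 4:** Put
$$\lambda=8C_0^6,\qquad C_1=\lambda^2,\qquad p=\log(2MR)\ge2,\qquad q=\frac p{p-1},$$
so that $\rho=1/(p\lambda^2)$.

*Part 1: factoring one block at a time.* We construct positive semidefinite matrix functions $H_i$ of $\sigma_{i+1},\dots,\sigma_M$, each determined by $I\cap[i]$. The matrix $H_i$ consists of $s\times s$ submatrices $(H_i)_{v,v'}$, indexed by vectors $v,v'$ supported in $I\cap[i]$. We maintain the invariant that the average of $G$ over the blocks in $[i]\setminus I$ equals
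$$\sum_{v,v'}\lambda^{-(|v|+|v'|)/2}\chi_v\chi_{v'}\,(H_i)_{v,v'}.\tag{8}$$

Start with $H_0=G$. To define $H_{i+1}$, fix the blocks after $i+1$. Write $A(z)$ for the value of $H_i$ at $\sigma_{i+1}=z$, and let $\bar A=\mathbb E_zA(z)$.

If $i+1\notin I$, set $H_{i+1}=\bar A$.

If $i+1\in I$, expand
$$\sqrt{A(z)}=\sum_{b\in F}(-1)^{\langle b,z\rangle}B_b,$$
where the $B_b$ are symmetric. Form $W$ by placing $B_0$ and the matrices $\sqrt\lambda\,B_b$, $b\ne0$, side by side, and set $H_{i+1}=W^\top W$. Both cases preserve (8).

We claim that the expected value of $\operatorname{tr}H_i^q$ does not increase. Put
$$\Theta=\sum_{b\ne0}B_b^2,\qquad\Gamma=\mathbb E_z\operatorname{tr}A(z)^q-\operatorname{tr}\bar A^q.$$
Parseval's identity gives
$$\bar A=B_0^2+\Theta,\qquad\mathbb E_z\big(\sqrt{A(z)}-\sqrt{\bar A}\big)^2=\Theta+\big(B_0-\sqrt{\bar A}\big)^2\succeq\Theta.$$
Averaging (7) with $B=\bar A$ therefore yields $\Gamma\ge(q-1)\operatorname{tr}(\bar A^{q-1}\Theta)$.

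The matrix $W^\top W$ has the same nonzero eigenvalues as
$$J=WW^\top=\bar A+(\lambda-1)\Theta\preceq\lambda\bar A.$$
Apply (7) to the pair $(\bar A,J)$, and then use the operator monotonicity of $x^{q-1}$ (the Löwner–Heinz theorem):
$$\operatorname{tr}J^q-\operatorname{tr}\bar A^q\le q(\lambda-1)\operatorname{tr}(J^{q-1}\Theta)\le q\lambda^2\operatorname{tr}(\bar A^{q-1}\Theta)\le p\lambda^2\Gamma.$$
Block $i+1$ is kept with probability $1/(p\lambda^2)$. So the expected value of $\operatorname{tr}H_{i+1}^q$ is at most $\operatorname{tr}\bar A^q+\Gamma=\mathbb E_z\operatorname{tr}A(z)^q$, as claimed.

The final matrix $H=H_M$ depends only on $I$, and
$$\mathbb E_I\operatorname{tr}H^q\le\mathbb E\operatorname{tr}G^q\le s^{q+1}.\tag{9}$$

*Part 2: the high-degree part is small.* Factor $H_{v,v'}=U_v^\top U_{v'}$, and put $U=\sum_v\lambda^{-|v|/2}\chi_vU_v$. By (8), $U^\top U=G_I$. Let $V_I$ be the part of $U$ of degree at most $d$. Then
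$$\tau:=\mathbb E\|U-V_I\|_F^2=\sum_{|v|>d}\lambda^{-|v|}\operatorname{tr}H_{v,v}.$$
There are at most $(MR)^j\le2^{pj}$ vectors of weight $j$. Hölder's inequality for Schatten norms gives
$$\tau\le(\operatorname{tr}H^q)^{1/q}\Big(s\sum_{j>d}(2/\lambda)^{pj}\Big)^{1/p}\le(\operatorname{tr}H^q)^{1/q}\,s^{1/p}(2/\lambda)^d.$$
By (9) and Jensen's inequality, $\mathbb E_I\tau\le s^2(2/\lambda)^d$.

*Part 3: the error of the square.* Let $h=\|U\|_F+\|V_I\|_F$, a function of $\sigma$. Since $\|U\|_F^2=\operatorname{tr}G_I\le s^2$, inequality (6) gives $\|h\|_6\le2C_0^ds$. From
$$G_I-V_I^\top V_I=U^\top(U-V_I)+(U-V_I)^\top V_I$$
we obtain, pointwise,
$$\|G_I-V_I^\top V_I\|_F^2\le\|U-V_I\|_F^2\,h^2\le\|U-V_I\|_F\,h^3.$$
By Cauchy–Schwarz, the mean over $\sigma$ is at most $\sqrt\tau\,(2C_0^ds)^3$. Averaging over $I$ gives at most
$$8s^4(2C_0^6/\lambda)^{d/2}=8s^42^{-d}.\qquad■$$
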